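# Compact exact formulations for analytic utility functions: a classification by theta functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expected utility maximization with 0-1 decisions leads to the set $P=\{(w,x)\in\mathbb R\times\{0,1\}^N : w\le f(a'x+d),\ b'x\le B\}$, which is usually modeled with exponentially many submodular inequalities. We list all functions $f$, real analytic on a compact interval containing the values of $a'x+d$, for which $P$ always has an exact formulation of size polynomial in $N$. Real coefficients and auxiliary continuous and integer variables are allowed. A linear formulation of this size exists exactly when $f$ is a rational expression in polynomials, exponentials of polynomials, and theta functions and their derivatives along polynomial curves. One with polynomial constraints exists exactly when $f$ is algebraic over such expressions. Otherwise, for almost all $(a,d)$, every formulation of the respective kind has nearly as many coefficients as there are feasible $x$. The main step extends Weierstrass's classification of functions with an addition theorem to arbitrary algebraic relations among the values of $f$ at subset sums.

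*Keywords:* Submodularity, expected utility, mixed-integer formulations, addition theorems, theta functions.

## 1 Introduction

A decision maker with utility function $f$ and initial wealth $d$ chooses among $N$ options. Their returns form the vector $v_i\in\mathbb R^N_+$ with probability $\pi_i$. Under a budget constraint the problem is

$$\max\Big\{\sum_i \pi_i f(v_i'x+d) : x\in X\Big\},\qquad X=\{x\in\{0,1\}^N : b'x\le B\}. \tag{1}$$

With one new variable per scenario, (1) has a linear objective and constraints of the form

$$P=\{(w,x)\in\mathbb R\times X : w\le f(a'x+d)\}. \tag{2}$$

For concave $f$ the function $f(a'x+d)$ is submodular, so the inequalities of Nemhauser and Wolsey [15] give a mixed-integer linear formulation of $P$. Ahmed and Atamtürk [1] strengthened them by lifting, and Yu and Ahmed [25] brought the knapsack constraint into the lifting. Further families appear in [13, 19]. These formulations have exponential size. Yet small exact formulations are known when $f$ is a polynomial [8], a linear fractional function [21] or an exponential [16]. In this paper we determine how this list continues. Lower bounds for formulations with no integer variables [18] or few of them [5] do not answer the question, since here all $N$ binary variables are kept.

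A *theta function* is a nonzero entire function $\vartheta$ on $\mathbb C^g$ such that $\vartheta(z+\lambda)/\vartheta(z)$ is the exponential of an affine function of $z$ for every $\lambda$ in some lattice of rank $2g$. Let $\Theta$ be the field generated over $\mathbb C$ by all functions

$$t,\qquad e^{q(t)},\qquad (\partial^\alpha\vartheta)(p(t)), \tag{3}$$

where $q:\mathbb C\to\mathbb C$ and $p:\mathbb C\to\mathbb C^g$ are polynomial, $\vartheta$ is a theta function, and $\partial^\alpha$ is a partial derivative of any order $|\alpha|\ge0$.

Our results assume that $f$ is real analytic on a compact interval and that formulations are exact, with real coefficients. We show that $P$ always has a linear formulation of polynomial size if and only if $f\in\Theta$. With polynomial constraints, the condition becomes that $f$ is algebraic over $\Theta$. When the condition fails, almost all data require at least $|X|/\log_2(|X|+1)$ coefficients, while listing the points of $X$ takes $O(N|X|)$. For utilities given in closed form, the theta functions can be dropped from (3).

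The main contribution is the solution of a functional equation. Known counting arguments [7, 20] show that a small formulation forces an algebraic relation among the $2^n$ functions $f(t+\sum_{j\in S}a_j)$. Weierstrass proved that a relation among $f(s)$, $f(t)$ and $f(s+t)$ makes $f$ algebraic in $t$, in an exponential, or in an elliptic function, and Painlevé [17] treated several variables. Relations among more subset sums have further solutions, such as $e^{t^3}$ and the theta functions themselves. We find all solutions, for every $n$. To our knowledge this classification is new.

## 2 Formulations and addition laws

Throughout, $I$ is a compact interval with nonempty interior and $f$ is real analytic near $I$. Concavity is not needed. We write $[n]=\{1,\dots,n\}$ and $a(S)=\sum_{j\in S}a_j$. The data satisfy $a,b\in\mathbb R^N_+$, $B>0$, $d\in I$ and $d+a([N])\in I$.

A *formulation* of $P$ is a finite system of polynomial inequalities with real coefficients whose solution set projects onto $P$. Its variables are $w$, the binary vector $x$, and auxiliary variables, any of which may be required to be integer. It is *linear* if all inequalities are linear. Its *size* is the number of nonzero coefficients, including constant terms.

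### 2.1 Constructing formulations

A *formula* is an expression built from complex constants and binary variables by sums, products and reciprocals, in which no binary point causes a division by zero.

**Lemma 1.** *Let $h$ be a fixed polynomial in the functions (3). Then $h(a'x+d)$ is given on $\{0,1\}^N$ by a formula of length $N^{O(1)}$.*

*Proof.* On binary points, $p(a'x+d)$ and $q(a'x+d)$ are affine functions of polynomially many monomials $x_J=\prod_{j\in J}x_j$. Exponentials are handled by $e^{cx_J}=1+(e^c-1)x_J$.

Fix $\vartheta$ and $r$. Let $\sigma(n)$ be the length needed for $(\partial^\alpha\vartheta)(z)$ when $|\alpha|\le r$ and $z$ is any affine function of $n$ binary variables. Interpolation bounds $\sigma(2)$.

Put $\Phi(u,v)=\vartheta(u+v)\vartheta(u-v)$. The functions $\Phi(\cdot,v)$ all have the same multipliers under the lattice. They are thus sections of one line bundle on a compact torus and span a space of finite dimension. Hence there are finitely many points $c_i,e_j$ and constants $\gamma_{ij}$ with

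$$\vartheta(u+v)=\frac1{\vartheta(u-v)}\sum_{i,j}\gamma_{ij}\,\Phi(u,c_i)\,\Phi(e_j,v). \tag{4}$$

For $n\ge3$, split the variables into three nearly equal groups and write $z=z_1+z_2+z_3$ accordingly. Take $u=z_1+z_2/2+c$ and $v=z_2/2+z_3-c$. Choose the constant $c$ so that $\vartheta(u-v)\ne0$ at every binary point. Each of $u$, $v$ and $u-v$ involves only two groups. Differentiating (4) in $u$ gives $\sigma(n)\le C\sigma(\lceil 2n/3\rceil)$, where $C$ depends only on $\vartheta$ and $r$. □

The next lemma combines the linearization in [8] with the passage from formulas to linear systems in [22]. A complex variable stands for two real ones.

**Lemma 2.** *For a formula $\phi$ of length $s$ and any $\mu>0$, there is a linear system of size $O(s)$ with the following property. For binary $x$ it implies $v=\phi(x)u$, and it is feasible whenever $v=\phi(x)u$ and $|u|\le\mu$.*

*Proof.* Use induction on the formula. A constant gives a linear equation. For $\phi=x_j$, impose $|v|\le\mu x_j$ and $|v-u|\le\mu(1-x_j)$ on real and imaginary parts. For $\phi_1+\phi_2$, impose $v_i=\phi_iu$ and $v=v_1+v_2$. For $\phi_1\phi_2$, impose $v_1=\phi_1u$ and $v=\phi_2v_1$. For $1/\phi_1$, impose $u=\phi_1v$. Enlarge $\mu$ in the subsystems as needed. □

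**Proposition 3.** *If $f\in\Theta$, then $P$ has a linear formulation of size $N^{O(1)}$. If $f$ is algebraic over $\Theta$, then $P$ has a formulation of size $N^{O(1)}$. The constants depend only on $f$ and $I$.*

*Proof.* Include the constraints $t=a'x+d$ and $b'x\le B$.

Suppose $f=h_1/h_2$, where $h_1,h_2$ are polynomials in the functions (3). By Lemmas 1 and 2 we can impose $1=h_2(t)u$, $v=h_1(t)u$ and $w\le\operatorname{Re}v$. This describes the points of $P$ with $h_2(t)\ne0$. Each of the finitely many zeros $t_i\in I$ of $h_2$ gives an alternative system $t=t_i$, $w\le f(t_i)$. A big-$M$ disjunction joins these systems.

Now let $f$ be algebraic over $\Theta$. Clear denominators and take real or imaginary parts. This gives a nonzero real polynomial $\Pi(t,u)=\sum_{j\le e}h_j(t)u^j$ with $\Pi(t,f(t))=0$, whose coefficients can be computed by Lemmas 1 and 2. By analyticity, $I$ splits into finitely many points and open intervals, and on each interval $h_e\neq0$ and all $\partial_u^j\Pi(t,f(t))$ have constant sign. By Thom's lemma [4], these signs single out the root $f(t)$. So $u=f(t)$ is a fixed semialgebraic condition on $(t,h_0(t),\dots,h_e(t),u)$. Such a condition is a projection of a fixed polynomial system. Finally add $w\le u$. □

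### 2.2 Lower bounds

For $S\subseteq[n]$ let $f_S(t,a)=f(t+a(S))$. These functions are analytic on the convex set where all arguments are interior to $I$.

We say that $f$ has an *algebraic addition law* if, for some $n$, the $f_S$ are algebraically dependent over $\mathbb C$. It has a *rational addition law* if, for some $n$, one of them is a rational function of the others. The *reflection* $(t,a_j)\mapsto(t+a_j,-a_j)$ exchanges $f_S$ and $f_{S\triangle\{j\}}$, so it does not matter which one.

Part (a) below uses the dimension count of Shoup and Smolensky [20]. Part (b) uses transcendence degree as in [7].

**Proposition 4.** *For every $N$, almost all $(a,d)$ and all $(b,B)$, the following hold.*

*(a) If $f$ has no rational addition law, every linear formulation of $P$ has size at least $|X|/\log_2(|X|+1)$.*

*(b) If $f$ has no algebraic addition law, every formulation of $P$ has size at least $|X|$.*

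*Proof.* Let $c_1,\dots,c_s$ be the nonzero coefficients of a formulation, and put $w_x=f(a'x+d)$. For $x\in X$, fix $x$ and the integer variables at a solution with $w=w_x$. Then $w_x$ is the maximum of $w$ over the remaining continuous system.

(a) A nonzero multilinear relation among the $f_S$ with the fewest variables could be solved for one of them. So there is no such relation. A nonzero analytic function vanishes on a null set, and there are countably many polynomials over $\mathbb Q$. Hence, for almost all $(a,d)$, the $2^{|X|}$ products $\prod_{x\in Y}w_x$ with $Y\subseteq X$ are linearly independent over $\mathbb Q$.

Cramer's rule on a minimal optimal face gives $w_x=p_x(c)/q_x(c)$. Here $p_x,q_x$ are integer polynomials of degree at most one in each $c_i$. After multiplication by $\prod_{x\in X}q_x(c)$, every product has degree at most $|X|$ in each $c_i$. Therefore $2^{|X|}\le(|X|+1)^s$.

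(b) In the same way, the $w_x$ are algebraically independent over $\mathbb Q$ for almost all $(a,d)$. By quantifier elimination [4], each is algebraic over $\mathbb Q(c_1,\dots,c_s)$. Therefore $s\ge|X|$. □

## 3 Solving the addition laws

In this section we assume that $f$ has an algebraic addition law, and we determine $f$. We exhaust the field

$$K=\mathbb C(t,f,f',f'',\dots)$$

by adjoining one point of a commutative algebraic group at a time. Section 3.2 finds the group, and Section 3.3 shows that the resulting fields lie in $\Theta$. Maps that move half of the $2^n$ translates are borrowed from Host and Kra [11]. The use of differential forms follows Ax [2].

In this section a prime denotes a derivative and $\bar F$ is the algebraic closure of $F$. Ordinary differential fields have field of constants $\mathbb C$.

### 3.1 Fields of translates

For an element $h$ of a differential field $F$ and $S\subseteq[n]$, put

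$$h_S=\sum_{i\ge0}h^{(i)}\,a(S)^i/i!\ \in F[[a_1,\dots,a_n]].$$

For a function, this is the Taylor series of $h(t+a(S))$. The map $h\mapsto h_S$ is an isomorphism onto a field $F_S$, and $F_\emptyset=F$. Let $F^{[n]}$ be the field generated by all the $F_S$.

This field carries the derivation $\partial_0$, which differentiates coefficients, and the derivations $\partial_j=\partial/\partial a_j$. Expansion in iterated Laurent series shows two things. An element killed by $\partial_1,\dots,\partial_n$ lies in $F$, and an element killed by $\partial_0$ has complex coefficients.

The reflections $h_S\mapsto h_{S\triangle\{j\}}$ are automorphisms of $F^{[n]}$. Replacing the $a_j$ by sums over disjoint nonempty subsets of $m$ variables embeds $F^{[n]}$ in $F^{[m]}$.

**Lemma 5.**

*(a) If $F\subseteq E$ and $m\le n$, then $E^{[m]}$ and $F^{[n]}$ are linearly disjoint over $F^{[m]}$.*

*(b) If $S_1\ne S_2$, then $F_{S_1}$ and $F_{S_2}$ are linearly disjoint over $\mathbb C$.*

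*(c) Let $\tau$ be a differential automorphism of $F$ over $\mathbb C$, and let $j\in[n]$. There is an automorphism $\tau_j$ of $F^{[n]}$ that commutes with the derivations, sends $h_S$ to $(\tau h)_S$ if $j\notin S$, and fixes $h_S$ if $j\in S$.*

*Proof.* (a) A polynomial in the $h_S$, $h\in F$, is a power series in $a_{m+1},\dots,a_n$ with coefficients in $F^{[m]}$. Given a linear relation over $F^{[n]}$ among elements of $E^{[m]}$, clear denominators and compare these coefficients.

(b) Either $\partial_j$ or $\partial_0-\partial_j$, for a suitable $j$, differentiates $F_{S_1}$ and kills $F_{S_2}$. Elements of $F_{S_1}$ independent over $\mathbb C$ have nonzero Wronskian, so they stay independent over $F_{S_2}$.

(c) Take $j=n$. Let $E_0=F^{[n-1]}$, let $E_1=\exp(a_n\partial_0)E_0$, and let $C$ be the kernel of $\partial_0$ on $E_0$. Then $C\subseteq E_1$ and $F^{[n]}=E_0E_1$. The Wronskian argument with $\partial_0-\partial_n$ shows that $E_0$ and $E_1$ are linearly disjoint over $C$. Acting on coefficients, $\tau$ is an automorphism of $E_0$. It fixes $C$, whose elements have complex coefficients. Take $\tau_n=\tau\otimes1$. It commutes with the derivations because it does so on each $h_S$. □

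**Lemma 6.** *The field $K$ is finitely generated over $\mathbb C$, and the transcendence degree of $K^{[n]}$ is bounded by a polynomial in $n$.*

*Proof.* Let $\Pi((f_S)_{S\subseteq[m]})=0$ with $\Pi\ne0$ and $m\ge2$. The Taylor coefficients of the left side are polynomials in $f,f',\dots$. If all were zero polynomials, the relation would hold with any polynomial in place of $f$. This is impossible, since polynomials interpolate arbitrary values at $2^m$ distinct points. So $f$ satisfies an algebraic differential equation, and $K$ is finitely generated.

By reflection, $f_{[m]}$ is algebraic over the other $f_S$. Applying $\partial_0$ shows that $K_{[m]}$ is algebraic over the compositum of the other $K_S$. By substitution and induction on $|S|$, the field $K^{[n]}$ is algebraic over the compositum of the $K_S$ with $|S|<m$. There are $O(n^{m-1})$ of these. □

### 3.2 Finding a group

Fix an algebraically closed differential field $k\subsetneq\bar K$ and put $L=Kk$. Let $\Omega$ and $\Omega^{[n]}$ be the spaces of differentials of $L/k$ and of $L^{[n]}/k^{[n]}$. Their dimensions are the transcendence degrees, and $r=\dim_L\Omega\ge1$.

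The derivation acts on $\Omega$ by $(u\,\mathrm dv)'=u'\,\mathrm dv+u\,\mathrm d(v')$, and each $\partial_j$ acts similarly on $\Omega^{[n]}$. A form is *horizontal* if $\omega'=0$. We write $\omega_S$ for the image of $\omega$ under $h\mapsto h_S$.

**Lemma 7.** *There are $n\ge2$ and a nonzero complex vector space $H_0\subseteq\Omega$ of closed horizontal forms with the following property. Forms $\omega^S\in\Omega$, $S\subseteq[n]$, satisfy $\sum_S(\omega^S)_S=0$ if and only if $\omega^S=(-1)^{|S|}\omega$ for some $\omega\in H_0$.*

*Proof.* Let $U$ be a Picard–Vessiot extension of $L$ for $\Omega$ [23, Chapter 1]. The horizontal elements of $U\otimes\Omega$ form an $r$-dimensional complex space $H$ that spans $U\otimes\Omega$. The elements of $U$ fixed by all differential automorphisms of $U/L$ are those of $L$.

Consider the surjection

$$U^{[n]}\otimes_{\mathbb C}H^{2^n}\to U^{[n]}\otimes\Omega^{[n]},\qquad(\omega^S)\mapsto\sum_S(\omega^S)_S. \tag{5}$$

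Its kernel is stable under all $\partial_j$, so its reduced echelon basis has complex entries. The kernel is therefore spanned by a complex subspace $R_n\subseteq H^{2^n}$. Lemma 5(b) gives $R_0=R_1=0$. Lemma 6 gives $R_n\ne0$ for large $n$. Take the least $n$ with $R_n\ne0$.

Since $R_n$ is stable under reflections, it is spanned by vectors $((-1)^{|S\cap J|}\omega)_S$ with $J\subseteq[n]$ and $0\ne\omega\in H$. We claim that $J=[n]$. Otherwise we may assume $n\notin J$. Put

$$\eta(D)=\sum_{S\subseteq[n-1]}(-1)^{|S\cap J|}\omega_{S\cup D},$$

so that $\eta(\emptyset)+\eta(\{n\})=0$. Substitutions and a reflection give, with $n+1$ variables,

$$\eta(\emptyset)+\eta(\{n,n+1\})=0,\qquad\eta(\{n\})+\eta(\{n,n+1\})=0.$$

Hence $\eta(\emptyset)=0$ with $n+1$ variables. By Lemma 5(a), a transcendence basis of $L^{[n-1]}/k^{[n-1]}$ stays independent over $k^{[n+1]}$. So $\eta(\emptyset)=0$ already with $n-1$ variables, contradicting $R_{n-1}=0$. Thus

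$$R_n=\{((-1)^{|S|}\omega)_S:\omega\in H_0\}\quad\text{for some }0\ne H_0\subseteq H. \tag{6}$$

Let $\tau$ be a differential automorphism of $U/L$. The map $\tau_n$ of Lemma 5(c) fixes $L^{[n]}$, so it preserves the kernel of (5). In a vector of (6) it replaces $\omega$ by $\tau\omega$ in half of the positions. Hence $\tau\omega=\omega$, and $H_0\subseteq\Omega$.

Suppose $\sum_S(\omega^S)_S=0$. Write $\omega^S=\sum_ic_i^S\omega_i$ in a basis of $H$, with $c_i^S\in U$. By (6), $(-1)^{|S|}(c_i^S)_S$ does not depend on $S$. By Lemma 5(b) it is a complex number. So $(\omega^S)\in R_n$, which proves the stated property.

It remains to prove closedness. For $e\in H^*$ and $j\in\{1,2\}$, define $e^j(\omega_S)=e(\omega)$ if $S\in\{\emptyset,\{j\}\}$, and $e^j(\omega_S)=0$ otherwise. By (6) this is a well-defined functional on $U^{[n]}\otimes\Omega^{[n]}$. For $\omega\in H_0$, evaluate the identity $\sum_S(-1)^{|S|}(\mathrm d\omega)_S=0$ on a pair $(e_1^1,e_2^2)$. Only the term $S=\emptyset$ survives, and it gives $\mathrm d\omega(e_1,e_2)=0$. □

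Call a group $G$ *basic* if it is $\mathbb G_a$, $\mathbb G_m$ or a simple complex abelian variety. We write $G$ additively and denote its Lie algebra by $\mathfrak g$. Its proper algebraic subgroups are finite.

The logarithmic derivative $\ell:G(F)\to\mathfrak g\otimes F$ is a homomorphism whose kernel consists of the points with constant coordinates [12]. It equals $y'$ on $\mathbb G_a$ and $y'/y$ on $\mathbb G_m$. We write $\ell_j$ for the version that uses $\partial_j$. For an invariant 1-form $\eta$ on $G$, Cartan's formula gives

$$(y^*\eta)'=\mathrm d\langle\eta,\ell(y)\rangle. \tag{7}$$

We need the following classical facts.

- A closed rational 1-form on a smooth complex projective variety $Z$ has a residue divisor with constant coefficients, which is homologous to zero [24].
- If that divisor vanishes, the form has a class in $H^1(Z,\mathbb C)$, and the class is zero only for exact forms [10]. Residue divisors and classes commute with dominant pullback.
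- Over an algebraically closed field of characteristic zero, abelian varieties gain no new algebraic subgroups, homomorphisms or polarizations under field extension. Polarized abelian varieties have a coarse moduli space [14].

**Lemma 8.** *There are a basic group $G$ and $y\in G(L)\setminus G(k)$ such that $\ell(y)\in\mathfrak g\otimes k$ and the point $\sum_{S\subseteq[n]}(-1)^{|S|}y_S$ is algebraic over $k^{[n]}$.*

*Proof.* Let $M=\overline{k^{[n]}}$. It suffices to find $y^S\in G(L)$, not all in $G(k)$, with

$$\sum_S(y^S)_S\in G(M). \tag{8}$$

Indeed, put $y=y^\emptyset$. For every invariant $\eta$, Lemma 7 gives $y^*\eta\in H_0$ and $(y^S)^*\eta=(-1)^{|S|}y^*\eta$. Some of these forms are nonzero, so $y\notin G(k)$. They are horizontal, so $\ell(y)\in\mathfrak g\otimes k$ by (7). The alternating sum of the $y_S$ pulls every $\eta$ back to zero, so it lies in $G(M)$.

Let $Z$ be a smooth projective model of $L/k$. Let $Z_S$ be its extension to $M$ through $k\to k_S$. Choose a smooth projective model $Y$ of $L^{[n]}M/M$ with morphisms $\pi_S:Y\to Z_S$. These are dominant by Lemma 5(a) and reflection. As an abstract field $M$ is isomorphic to $\mathbb C$, so the facts above apply. Consider the map of Albanese varieties

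$$\operatorname{Alb}(Y)\to\prod_S\operatorname{Alb}(Z_S). \tag{9}$$

*Case 1: (9) is not onto.* Its cokernel has a simple quotient $G$. This gives homomorphisms $\operatorname{Alb}(Z_S)\to G$ whose sum vanishes on $\operatorname{Alb}(Y)$. At least two are nonzero, because each $\pi_S$ is dominant. So $G$, with any polarization, is defined over two different fields $k_{S_1}$ and $k_{S_2}$. Its moduli point lies in their intersection, which is $\mathbb C$ by Lemma 5(b). Hence $G$ is defined over $\mathbb C$, and the $S$th homomorphism is defined over $k_S$. Composing with an Albanese map of $Z$ gives (8).

*Case 2: (9) is onto.* Then $\bigoplus_SH^1(Z_S)\to H^1(Y)$ is injective, and $\prod_S\operatorname{Pic}^0(Z_S)\to\operatorname{Pic}^0(Y)$ has finite kernel. Take $0\ne\omega\in H_0$, so that $\sum_S(-1)^{|S|}\pi_S^*\omega_S=0$.

If $\omega$ has no residues, its class vanishes by injectivity. Thus $\omega=\mathrm dy$, where $y\in L$ after specializing coefficients from $M$ to $k$. Take $G=\mathbb G_a$ and $y^S=(-1)^{|S|}y$.

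Otherwise, take residues in the relation. Apply a $\mathbb Q$-linear map $M\to\mathbb Q$ that does not kill the residue divisor of $\omega$. We obtain $\mathbb Q$-divisors $D^S$ on $Z$, homologous to zero, with $D^\emptyset\ne0$ and $\sum_S\pi_S^*(D^S)_S=0$. Since the kernel on $\operatorname{Pic}^0$ is finite, one positive integer $e$ makes every $eD^S$ the divisor of some $y^S\in L^\times$. The product of the $(y^S)_S$ has no zeros or poles on $Y$. This gives (8) with $G=\mathbb G_m$. □

### 3.3 Towers

A *tower* is a chain of smooth complex varieties

$$V\to W=W_m\to\dots\to W_0=A\times\mathbb A^1,$$

each carrying a regular vector field $\xi$, with the following properties.

1. $A=\mathbb C^g/\Lambda$ is an abelian variety, possibly a point. Each $W_{i+1}\to W_i$ is a principal $\mathbb G_a$-bundle, and $V\to W$ is a principal bundle for a product $T$ of copies of $\mathbb G_m$.
2. On $W_0$ we have $\xi=\partial/\partial t+p'(t)\cdot\nabla_z$ for a polynomial map $p$. On each further stage, $\xi$ is a lift invariant under the structure group.
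3. $V$ is *minimal*: it has no nonempty proper closed subvariety invariant under $\xi$.

Then $\mathbb C(V)$ is a differential field, and every stage is minimal. Minimal primes over a differential ideal are differential. So the coordinate rings of affine open subsets of a stage, and their localizations, have no nonzero proper differential ideals.

**Lemma 9.** *In a tower, the regular functions on $W$ are the polynomials in $t$. If $\mathbb C(V)$ is realized as a differential field of meromorphic functions of $t$ on a disc, then $\mathbb C(V)\subseteq\Theta$. If $A$ is a point, only the first two kinds of generators in (3) are needed.*

*Proof.* A realization is the restriction to a local integral curve $\gamma$ of $\xi$. Any such curve is Zariski dense by minimality. After adding a constant to $p$, its image in $A$ is $p(t)$. Every rational function on $A$ is a quotient of theta functions, and every divisor on $A$ is the divisor of such a quotient [3].

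Take a theta function $\vartheta$ with ample divisor, and put $\zeta=\nabla\vartheta/\vartheta$. The increments $\lambda^*=\zeta(z+\lambda)-\zeta(z)$ are constant. The universal vector extension $A^\natural$ of $A$ is the quotient of $\mathbb C^{2g}$, with coordinates $(z,v)$, by the vectors $(\lambda,\lambda^*)$. A basis of $\Lambda$ gives in this way a complex basis of $\mathbb C^{2g}$. The algebraic group $A^\natural$ is a bundle of affine spaces over $A$, with fiber coordinates $v-\zeta(z)$ where $\vartheta\ne0$. It satisfies $H^0(A^\natural,\mathcal O)=\mathbb C$ and $H^1(A^\natural,\mathcal O)=0$ [6].

Put $E=A^\natural\times\mathbb A^1$, so that $H^0(E,\mathcal O)=\mathbb C[t]$ and $H^1(E,\mathcal O)=0$. Give $E$ the vector field $\partial/\partial t+p'(t)\cdot\nabla_z$. It has the integral curve $\gamma^\natural(t)=(p(t),0,t)$. A rational function on $E$ that is regular at a general point of this curve restricts to an element of $\Theta$.

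We lift $E\to W_0$ successively to maps $E\to W_i$ that respect the vector fields and send $\gamma^\natural$ to the image of $\gamma$. The pullback of $W_{i+1}$ to $E$ is trivial because $H^1(E,\mathcal O)=0$. Its fiber coordinate $u$ satisfies $u'=q(t)$ for a polynomial $q$. The section $u=\int q$, with a suitable constant, gives the lift. The resulting map $E\to W$ is dominant by minimality. This proves the first claim and shows $\mathbb C(W)\subseteq\Theta$.

Now pull back one $\mathbb G_m$-factor of $V$ to $E$. Line bundles on $E$ come from $A$, so this one is defined by the divisor of a quotient $\phi$ of theta functions. For the corresponding rational fiber coordinate $u$, the function $u'/u$ is rational on $E$ and has the same polar parts as $p'(t)\cdot\nabla\phi/\phi$.

The increments of $\nabla\phi/\phi$ under $\Lambda$ are constant and additive. So $\nabla\phi/\phi-J(z,v)$ is periodic for some linear map $J$. It is rational on $A^\natural$, being a periodic meromorphic function of $z$ plus a linear function of $v-\zeta(z)$. Therefore

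$$u'/u-p'(t)\cdot\big(\nabla\phi/\phi-J(z,v)\big)$$

is regular on $E$ and is a polynomial in $t$. Integrating along $\gamma^\natural$ gives $u=\phi(p(t))e^{q(t)}$ with $q$ polynomial. □

Let $D$ be a prime divisor of a stage of a tower, with local ring $\mathcal O_D$ and function field $\kappa$. Since $D$ is not invariant, the derivative of a local equation of $D$ is a unit. So the map

$$h\mapsto\sum_i h^{(i)}|_D\;s^i/i!$$

identifies the completion of $\mathcal O_D$ with $\kappa[[s]]$, and the derivation with $\partial/\partial s$. We call the resulting Laurent series of a rational function its *expansion at $D$*.

For a divisor of $V$, apply this map to the coefficients of series in $\mathcal O_D[[a]]$. We get an embedding

$$\mathbb C(V)^{[n]}\to\tilde\kappa((s)), \tag{10}$$

where $\tilde\kappa$ is an algebraic closure of the fraction field of $\kappa[[a]]$. It turns $\partial_0$ into $\partial/\partial s$, and $h_S$ into the expansion of $h$ evaluated at $s+a(S)$. In particular, *$h_S$ has order zero in $s$ whenever $h\ne0$ and $S\ne\emptyset$.*

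For a basic group $G$, call $\beta\in\mathfrak g\otimes F$ *admissible over $F$* if some $\rho\in G(F^{[n]})$ satisfies

$$\ell_0(\rho)=\sum_S(-1)^{|S|}\beta_S,\qquad\ell_j(\rho)=\sum_{S\ni j}(-1)^{|S|}\beta_S\quad(j\in[n]). \tag{11}$$

Call $\beta$ *tame* on a stage if its expansion at every prime divisor $D$ has

- no term in $s^{-1}$, when $G=\mathbb G_a$;
- polar part $\nu_D/s$ with $\nu_D\in\mathbb Z$, when $G=\mathbb G_m$;
- no polar part, when $G$ is an abelian variety.

**Lemma 10.** *Let $\beta$ be admissible over $F$.*

*(a) For every differential automorphism $\tau$ of $F$ over $\mathbb C$, we have $(\tau-1)^n\beta\in\ell(G(F))$.*

*(b) If $F=\mathbb C(V)$ for a tower, then $\beta$ is tame on $V$.*

*Proof.* (a) Let $h=(\tau_1-1)\cdots(\tau_n-1)\rho$, with the commuting maps of Lemma 5(c). This operator kills $\beta_S$ unless $S=\emptyset$. Thus $\ell_j(h)=0$ for $j\in[n]$, so $h\in G(F)$. Moreover $\ell_0(h)=(\tau-1)^n\beta$.

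(b) Apply (10) to the first equation in (11). The terms with $S\ne\emptyset$ have no pole, so $\beta$ and $\ell_0(\rho)$ have the same polar part. A derivative of a Laurent series has no term in $s^{-1}$. A multiplicative logarithmic derivative has polar part $\nu/s$ with $\nu\in\mathbb Z$. If $G$ is an abelian variety, then $\rho\in G(\tilde\kappa[[s]])$ by properness, and $\ell_0(\rho)$ has no pole. □

**Lemma 11.** *Let $\beta$ be tame on a stage with function field $F$. Let $R$ be the coordinate ring of an affine open subset, or a localization of one. If $G=\mathbb G_m$, assume that $\sum\nu_DD$ is principal in $R$. Then $\beta-\ell(h)\in\mathfrak g\otimes R$ for some $h\in G(F)$.*

*Proof.* Since $R$ is normal, it suffices to remove the poles at its prime divisors. For an abelian variety take $h=0$. For $\mathbb G_m$ take a function with divisor $\sum\nu_DD$.

For $\mathbb G_a$, integrating the polar part gives $h_D\in F$ with $\beta-h_D'\in\mathcal O_D$. We take $h_D=0$ for all but finitely many $D$. Let $\mathfrak a$ be the set of $u\in R$ for which there is an $h\in F$ with $uh_D-h\in\mathcal O_D$ for all $D$. This is an ideal, and it contains a common denominator of the $h_D$. Differentiating gives

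$$u'h_D-(h'-u\beta)\in\mathcal O_D,$$

so $\mathfrak a$ is a differential ideal. By minimality $1\in\mathfrak a$, and the corresponding $h$ is as required. □

**Proposition 12.** *There is a tower such that $\mathbb C(t)\subseteq\mathbb C(V)\subseteq\bar K$ and $K$ is algebraic over $\mathbb C(V)$.*

*Proof.* Start with $V=\mathbb A^1$. Given a tower with $F=\mathbb C(V)\subseteq\bar K$ and $k=\bar F\ne\bar K$, we construct one of larger dimension. By Lemma 6 the process ends.

Take $G$ and $y$ from Lemma 8, and put $\beta=\ell(y)$. The conclusions of that lemma survive if we multiply $y$ by a positive integer or add a point of $G(k)$. We use this freedom to simplify $\beta$.

*Step 1: we may assume that $\beta$ is admissible over $F$.* The point $\sum_S(-1)^{|S|}y_S$ satisfies (11) and is algebraic over $k^{[n]}$. Summing its conjugates shows that a positive multiple of $\beta$ is admissible over $k$.

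Consider the class of $\beta$ in $\mathbb Q\otimes\big((\mathfrak g\otimes k)/\ell(G(k))\big)$, and let $\tau\in\operatorname{Gal}(k/F)$. The class is killed by $(\tau-1)^n$, by Lemma 10(a). It is also killed by $\tau^e-1$ for some $e\geq1$, and hence by $\tau-1$. So it equals the average of the classes of the conjugates of $\beta$. After a permitted change of $y$ we therefore have $\beta\in\mathfrak g\otimes F$. Summing conjugates over $F^{[n]}$ and taking another multiple makes $\beta$ admissible over $F$. Adding points of $G(F)$ to $y$ preserves this.

*Step 2: we may assume that $\beta\in\mathfrak g\otimes\mathbb C(W)$.* The generic fiber of $V\to W$ has coordinate ring $R=\mathbb C(W)[u_1^{\pm1},\dots,u_e^{\pm1}]$. This ring is factorial and graded by the characters $\chi$ of $T$, and the derivation preserves the grading. By Lemmas 10(b) and 11 we may assume $\beta=\sum_\chi\beta_\chi\in\mathfrak g\otimes R$.

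Choose $\tau\in T$ with $\chi(\tau)\ne1$ for every nontrivial $\chi$ that occurs. Lemma 10(a) gives $h\in G(F)$ with

$$\sum_{\chi\ne1}(\chi(\tau)-1)^n\beta_\chi=\ell(h).$$

If $G=\mathbb G_a$, then $h\in R$, since a pole of $h$ would be a pole of $h'$. So each $\beta_\chi$ with $\chi\ne1$ is a derivative and can be removed.

If $G=\mathbb G_m$, then $h$ is a unit of $R$ for the same reason, and hence a monomial. If $G$ is an abelian variety, then $h\in G(\mathbb C(W))$, since rational maps from $T$ to $G$ are constant. In both cases $\ell(h)$ has trivial character, so $\beta_\chi=0$ for $\chi\ne1$.

*Step 3: enlarging the tower.* Expansions at a divisor of $W$ and at its preimage in $V$ agree. So $\beta$ is tame on $W$.

If $G$ is an abelian variety, then $\beta$ is a polynomial in $t$ by Lemma 9. Multiply every stage by $G$, and add $\beta(t)$ to the vector field.

Otherwise, Lemma 11 gives an open cover of $W$ and points $h_i\in G(\mathbb C(W))$ such that $\beta-\ell(h_i)$ is regular on the $i$th set. On overlaps $\ell(h_i-h_j)$ is regular, so $h_i-h_j$ is a regular map to $G$. These maps define a principal $G$-bundle over $W$ with local fiber coordinates $y-h_i$. The equation $\ell(y)=\beta$ defines a regular invariant lift of $\xi$. For $\mathbb G_a$ this bundle is a new stage $W_{m+1}$. For $\mathbb G_m$ it adds a factor to $T$.

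In every case the new top stage $\tilde V$ is a principal $G$-bundle over $V$.

*Step 4: $\tilde V$ is minimal.* Suppose not, and let $Y$ be a proper irreducible invariant subvariety of least dimension. It dominates $V$. Its intersection with any of its $G$-translates is invariant, so that intersection is empty or all of $Y$. The nonempty fibers of $Y\to V$ are thus orbits of the stabilizer of $Y$. This is a proper subgroup of $G$, and so it is finite.

Consequently $Y$ gives a point $y_0\in G(k)$ with $\ell(y_0)=\beta$. Then $y-y_0\in G(\mathbb C)$, contradicting $y\notin G(k)$.

Finally, the $\bar K$-point of $\tilde V$ defined by $y$ has invariant Zariski closure. It is therefore generic, and $\mathbb C(\tilde V)=F(y)\subseteq\bar K$. □

### 3.4 The classification

**Theorem 13.** *Let $f$ be real analytic near $I$. Then $f$ has an algebraic addition law if and only if it is algebraic over $\Theta$. It has a rational addition law if and only if $f\in\Theta$.*

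*Proof.* Both "if" statements follow from Propositions 3 and 4 with $X=\{0,1\}^N$ and $N$ large.

Suppose $f$ has an algebraic law. Take $F=\mathbb C(V)$ from Proposition 12. The finite extension $KF$ of $K$ can be realized by meromorphic functions on a small disc. Lemma 9 gives $F\subseteq\Theta$, so $f$ is algebraic over $\Theta$. The relation extends to $I$ by analytic continuation.

Suppose further that $f_\emptyset\in\mathbb C(f_S:\emptyset\ne S\subseteq[n])$. Let $\Pi$ be the minimal polynomial of $f$ over $F$, and let $D$ be a prime divisor of $V$. For $S\ne\emptyset$, the nonzero coefficients and the discriminant of $\Pi_S$ have order zero under (10). By Hensel's lemma, the splitting field of $\prod_{S\ne\emptyset}\Pi_S$ over $F^{[n]}$ embeds in $\tilde\kappa((s))$.

This normal extension contains $f_\emptyset$. By Lemma 5(a), $\Pi$ is irreducible over $F^{[n]}$, so all its roots lie in $\tilde\kappa((s))$. Thus $F(f)/F$ is unramified at $D$. By purity of the branch locus [9, Exposé X], the normalization $\hat V$ of $V$ in $F(f)$ is a finite unramified cover, say of degree $e$.

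We show that $\hat V$ is the top of a tower. In the fundamental group of $V$, every $e!$th power lies in each subgroup of index $e$. So the action of $T$, composed with the $e!$th power map, lifts to $\hat V$. An element with a fixed point acts as a deck transformation, and hence trivially. Dividing by the kernel gives a torus $\hat T$ that acts freely.

The quotient map $\hat V\to\hat W=\hat V/\hat T$ is a principal bundle, and $\hat W\to W$ is a finite unramified cover. Since $W\to A$ is a bundle with contractible fibers, $\hat W=W\times_A\hat A$ for an isogeny $\hat A\to A$. The vector field lifts uniquely, and a connected finite unramified cover of a minimal variety is minimal. Lemma 9 now gives $f\in\mathbb C(\hat V)\subseteq\Theta$. □

## 4 Consequences for utility functions

Propositions 3 and 4 and Theorem 13 together give the following result.

**Theorem 14.** *Let $f$ be real analytic near the compact interval $I$. Exactly one of the following holds.*

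1. *$f\in\Theta$. Then every set $P$ has a linear formulation of size $N^{O(1)}$.*
2. *$f$ is algebraic over $\Theta$ but not in $\Theta$. Then every $P$ has a formulation of size $N^{O(1)}$. For every $N$, almost all $(a,d)$ and all $(b,B)$, every linear formulation has size at least $|X|/\log_2(|X|+1)$.*
3. *$f$ is not algebraic over $\Theta$. Then for every $N$, almost all $(a,d)$ and all $(b,B)$, every formulation has size at least $|X|$.*

Say that $f$ has a *closed form* if it arises from $t$ and complex constants by arithmetic operations, solving algebraic equations, exponentiation and integration. Let $\mathcal E$ be the field generated over $\mathbb C$ by $t$ and all $e^{q(t)}$ with $q$ polynomial.

**Corollary 15.** *If $f$ has a closed form, Theorem 14 holds with $\mathcal E$ in place of $\Theta$. In case 1 there is a linear formulation of size $O(N^r)$, where $r\ge1$ bounds the degrees of the exponents $q$.*

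*Proof.* Suppose $f$ is in case 1 or 2, and take the last tower in the proof of Theorem 13. By Lemma 9 it suffices to show that $A$ is a point.

The field $\bar K$ lies in the last member of a finite chain $F_0=\overline{\mathbb C(t)}$, $F_{i+1}=\overline{F_i(u_i)}$. Here $u_i$ is transcendental over $F_i$, and $u_i'$ or $u_i'/u_i$ lies in $F_i$. The projection $V\to A$ is a point $y\in A(\bar K)$ with $\ell(y)=p'(t)$.

Suppose $y\in A(F_{i+1})\setminus A(F_i)$. By (7), some $y^*\eta$ is a nonzero horizontal differential of $F_{i+1}/F_i$. So is $\mathrm du_i$ or $\mathrm du_i/u_i$. The space of differentials has dimension one, so their ratio is constant. But on the complete curve with function field $F_i(u_i,y)$, the first is regular and the second has a pole.

Hence $y\in A(F_0)$. Since $(y,t)$ is the generic point of $A\times\mathbb A^1$, the variety $A$ is a point. The size bound follows from the product formula for exponentials in Lemma 1. □

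*Example 16.* Table 1 classifies some common functions on an interval $I\subset(0,\infty)$. Elements of $\Theta$ are meromorphic on $\mathbb C$, which excludes fractional powers from case 1. A function algebraic over $\Theta$ has finitely many branches, which settles the fourth row. The last row follows from Corollary 15 and Liouville's theorem that this integral is not elementary.

| $f(t)$ | Case | Linear | Polynomial constraints |
|---|---|---|---|
| $1-e^{-t/\lambda}$, $\ t-ce^{-t}$, $\ -1/t$, $\ 1/(1+e^{-t})$ | 1 | $O(N)$ | $O(N)$ |
| $1-e^{-t^2}$ | 1 | $O(N^2)$ | $O(N^2)$ |
| $t^\alpha$ with $\alpha\in\mathbb Q\setminus\mathbb Z$ | 2 | $\ge2^N/(N+1)$ | $O(N)$ |
| $\log t$, $\ \arctan t$, $\ t^\alpha$ with $\alpha\notin\mathbb Q$ | 3 | $\ge2^N$ | $\ge2^N$ |
| $\int_0^te^{-s^2}\,ds$ | 3 | $\ge2^N$ | $\ge2^N$ |

Table 1: Size of exact formulations for $X=\{0,1\}^N$ and almost all $(a,d)$

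*Remark.* Concavity does not remove the theta functions from Theorem 14. Adding $c_1t-c_2t^2$ with suitable constants makes any analytic function increasing and strictly concave on $I$, and it does not change the case.

## 5 Conclusion

We have listed the real analytic utility functions for which the set $P$ has an exact formulation of polynomial size. The list rests on a classification of the functions whose values at subset sums satisfy an algebraic relation. Among closed-form utilities, small linear formulations exist exactly for rational expressions in $t$ and exponentials of polynomials. This includes the exponential utility of the capital budgeting experiments in [1, 25]. For logarithmic and fractional power utilities, no choice of auxiliary variables avoids exponential size for almost all data when $|X|$ is exponential in $N$.

The lower bounds concern exact formulations and do not apply once a tolerance in $w$ is allowed. We make no claim about the strength of the continuous relaxations of the small formulations, so lifted inequalities remain relevant for them.

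## References

[1] S. Ahmed and A. Atamtürk. Maximizing a class of submodular utility functions. *Mathematical Programming*, 128:149–169, 2011.

[2] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

[3] C. Birkenhake and H. Lange. *Complex Abelian Varieties*. Springer, second edition, 2004.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] A. Cevallos, S. Weltge, and R. Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. In *Proceedings of SODA*, 2018.

[6] R. F. Coleman. Duality for the de Rham cohomology of an abelian scheme. *Annales de l'Institut Fourier*, 48:1379–1393, 1998.

[7] S. Fiorini, T. Rothvoß, and H. R. Tiwary. Extended formulations for polygons. *Discrete & Computational Geometry*, 48:658–668, 2012.

[8] F. Glover. Improved linear integer programming formulations of nonlinear integer problems. *Management Science*, 22:455–460, 1975.

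[9] A. Grothendieck. *Revêtements étales et groupe fondamental (SGA 1)*. Springer, 1971.

[10] W. V. D. Hodge and M. F. Atiyah. Integrals of the second kind on an algebraic variety. *Annals of Mathematics*, 62:56–91, 1955.

[11] B. Host and B. Kra. Nonconventional ergodic averages and nilmanifolds. *Annals of Mathematics*, 161:397–488, 2005.

[12] E. R. Kolchin. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.

[13] K. Li, Y.-R. Wang, W.-K. Chen, and Y.-H. Dai. On strong valid inequalities for a class of mixed-integer nonlinear sets with box constraints. arXiv:2601.18358, 2026.

[14] D. Mumford, J. Fogarty, and F. Kirwan. *Geometric Invariant Theory*. Springer, third edition, 1994.

[15] G. L. Nemhauser and L. A. Wolsey. *Integer and Combinatorial Optimization*. Wiley, 1988.

[16] J. R. O'Hanley, M. P. Scaparra, and S. García. Probability chains: a general linearization technique for modeling reliability in facility location and related problems. *European Journal of Operational Research*, 230:63–75, 2013.

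[17] P. Painlevé. Sur les fonctions qui admettent un théorème d'addition. *Acta Mathematica*, 27:1–54, 1903.

[18] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[19] X. Shi, O. A. Prokopyev, and B. Zeng. Sequence independent lifting for a set of submodular maximization problems. *Mathematical Programming*, 196:69–114, 2022.

[20] V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*, 6:301–311, 1997.

[21] M. Tawarmalani, S. Ahmed, and N. V. Sahinidis. Global optimization of 0-1 hyperbolic programs. *Journal of Global Optimization*, 24:385–416, 2002.

[22] L. G. Valiant. Completeness classes in algebra. In *Proceedings of STOC*, pages 249–261, 1979.

[23] M. van der Put and M. F. Singer. *Galois Theory of Linear Differential Equations*. Springer, 2003.

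[24] A. Weil. Sur la théorie des formes différentielles attachées à une variété analytique complexe. *Commentarii Mathematici Helvetici*, 20:110–116, 1947.

[25] J. Yu and S. Ahmed. Maximizing a class of submodular utility functions with constraints. *Mathematical Programming*, 162:145–164, 2017.
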